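\documentclass[USenglish]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbf{R}}
\newcommand{\hd}{\mathcal{H}}
\newcommand{\leb}{\mathcal{L}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\YM}{\mathcal{Y}}
\newcommand{\SBV}{\mathrm{SBV}}
\newcommand{\weakstarto}{\stackrel*\rightharpoonup}
\renewcommand{\d}{{\mathrm d}}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\interior}{int}

\begin{document}

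\title{Lifted branched transport and Mumford--Shah problems\\ are limits over branched covers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Planar branched transport, the Mumford--Shah model and related free-discontinuity problems are often replaced by a convex problem obtained through functional lifting.
This relaxation can fail to be tight, and we determine what it computes instead.
Pose the original problem on a $Q$-fold branched cover of the domain, divide the cost by $Q$, and optimize also over the cover.
We prove that these problems $\Gamma$-converge to the lifted one as $Q\to\infty$.
Consequently, a minimizer has a calibrating sequence if and only if it remains a minimizer on every finite branched cover, and no local, lower semi-continuous convex relaxation is tighter than the lifting.
The results hold on bounded Lipschitz domains of any dimension, for functions with values in a convex body, homogeneous convex bulk costs and concave jump costs, both with continuous coefficients.
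If the jump cost is discontinuous at zero, Dirichlet data must have an extension of finite cost.
For the planar Mumford--Shah functional we also show that no bound on the degree $Q$ suffices.
\end{abstract}

\section{Introduction}

Many variational models ask for a function together with its jump set.
The best known one is due to Mumford and Shah.
Another is planar branched transport with sources and sinks on the domain boundary: the mass flux is the rotated gradient of an image, and the transportation network is the jump set of that image \cite{BRW}.
These problems are non-convex.
Functional lifting, which goes back to the calibration method of Alberti, Bouchitt\'e and Dal Maso \cite{ABD}, replaces them by a convex problem on the product of domain and range.
It is used to certify candidate minimizers and to compute them \cite{PCBC09,CCP,DW}.

For branched transport, Dirks and Wirth \cite{DW} showed that all steps from the network problem to the convex one preserve the minimum, except possibly the passage from subgraphs to arbitrary $[0,1]$-valued functions.
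They conjectured that this step is exact as well, but they also proved that the usual tool, the coarea formula, is not available.
By now it is known that the step can lower the minimum, for the Steiner cost (see \cite{Bon} and Example~\ref{ex:pentagon}) as well as for the Mumford--Shah functional \cite{CP}.
This leaves two questions.
Which problem does the convex relaxation solve?
And which minimizers can it certify?

We answer both.
The constraints of the lifted problem are local in the domain, so they cannot distinguish the domain from its branched covers.
We show that nothing else is lost.

\subsection{Existing results on the tightness of liftings}

The relaxation is tight for scalar problems that are convex in the gradient and have no separate jump cost \cite{PCBC10,BF}.
Carioni \cite{Car} proved tightness for the Mumford--Shah functional on an interval.
Whether every Mumford--Shah minimizer can be calibrated was asked in \cite{ABD}; Carioni and Patrini \cite{CP} recently showed that there is a gap in two dimensions and that the crack tip has no calibration.
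For the vertices of a regular pentagon, Bonafini \cite{Bon} found a network with half-integer weights that beats all Steiner trees in a closely related relaxation.

Several earlier results connect convex relaxations with multiples or covers, and they guided this work.
Federer \cite{Fed} showed that least mass with real coefficients is the normalized limit of least mass with integer coefficients and multiplied boundary; the corresponding question for Steiner networks is discussed in \cite{MM}.
De Rosa, Lei and Young \cite{DLY} relate polyconvexity to multiple-valued graphs.
In coding theory, Vontobel and Koetter \cite{VK} identified the standard linear programming relaxation with optimization over finite graph covers, which is the discrete counterpart of our main theorem.
For vector-valued problems without jumps, double covers are known to cause gaps \cite{Lav19,KR}.
Covers also appear in soap film and network problems \cite{Bra,CPl,DW}, but there a single cover is fixed in advance to encode a topological constraint.

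Finally, liftings have been characterized as the largest local convex relaxations for partitions with finitely many labels \cite{CCP} and for convex integrals of the gradient \cite{Lav23}.
Our strategy of regularizing a measure-valued map and representing it locally by single-valued ones is close in spirit to Lavenant's work \cite{Lav23}.
We are not aware of an earlier description of the lifted cost of a free-discontinuity problem as a limit over covers.

\subsection{Contributions of this work}

We consider generalized Mumford--Shah functionals
\begin{equation*}
J(u)=\int_\Omega g(x,u,\nabla u)+\rho(x,u)\,\d x+\int_{S_u}h(x,u^-,u^+,\nu_u)\,\d\hd^{n-1}
\end{equation*}
of scalar or vector-valued $u$, with or without Dirichlet data, under the assumptions of Definition~\ref{def:data}.
Let $\G$ be the lifted functional and $\D$ its predual.
Let $E_Q$ be the infimal cost per sheet among all functions on all $Q$-fold branched covers of $\Omega$, so that $E_1$ is the value of the original problem.
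We prove
\begin{equation}\label{eqn:main}
E_1\;\geq\;\inf_QE_Q\;=\;\lim_{Q\to\infty}E_Q\;=\;\min\G\;=\;\sup\D.
\end{equation}
In more detail, we obtain the following.
\begin{itemize}
\item The cost per sheet $\Gamma$-converges to $\G$ (Theorem~\ref{thm:gamma}).
This replaces the missing coarea formula: every lifted function is approximated, together with its cost, by averages over the sheets of a cover.
\item A function has a calibrating sequence exactly if its pullback to every finite branched cover is minimizing (Theorem~\ref{thm:criterion}).
In particular, this characterizes the data for which the equality conjectured in \cite{DW} holds, for continuous transportation costs or finitely many sources and sinks (Corollary~\ref{cor:bt}).
\item The lifting is the largest local, lower semi-continuous convex relaxation of $J$ (Theorem~\ref{thm:maximal}).
It is always tight on intervals, also for vector-valued functions, and joint convexity of a surface integrand amounts to minimality of flat interfaces on all covers.
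\item For every $Q\geq2$ there is a smooth Mumford--Shah minimizer on a planar annulus that stays minimizing on all covers of degree less than $Q$, but not on one of degree $Q$ (Theorem~\ref{thm:degree}).
\end{itemize}
Section~\ref{sec:setting} introduces the functionals, Section~\ref{sec:recovery} constructs the covers, and Section~\ref{sec:consequences} contains the consequences and examples.

\subsection{Preliminaries}

Throughout, $\Omega\subset\R^n$ is a bounded Lipschitz domain with outer normal $\nu_\Omega$, and the set of labels $Y\subset\R^d$ is compact and convex with nonempty interior.
We write $\leb^n$ and $\hd^k$ for Lebesgue and Hausdorff measure.
For special functions of bounded variation we follow \cite{AFP}: $\nabla u\in\R^{d\times n}$ is the approximate gradient, $S_u$ the jump set, $\nu_u$ its normal, and $u^\pm$ are the one-sided limits.
The letter $c$ denotes constants that may change from line to line.

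By $\YM(\Omega)$ we denote the Young measures $\mu=\leb^n\otimes\mu_x$ on $\Omega\times Y$, each $\mu_x$ being a probability measure.
This set is convex, and compact and metrizable in the weak-* topology.
Integrals of bounded Carath\'eodory functions are continuous on it.
We write $\delta_u$ for the Young measure with $\mu_x=\delta_{u(x)}$.

We also use the standard collar of a Lipschitz domain (see for instance \cite{HMT}).
There is a smooth compactly supported vector field that is transversal to $\partial\Omega$ and points outwards.
Its flow $\Theta_t$ tends to the identity in $C^1$ as $t\to0$, and for small $t_0$ the map $(y,t)\mapsto\Theta_t(y)$ is bi-Lipschitz from $\partial\Omega\times(-t_0,t_0)$ onto a neighbourhood of $\partial\Omega$.
Negative $t$ correspond to points of $\Omega$.

\section{Functional lifting and branched covers}\label{sec:setting}

We first define the cost on a cover, then recall the lifted cost and show that it is a lower bound on every cover.

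\subsection{Generalized Mumford--Shah functionals on covers}

\begin{definition}[Admissible data]\label{def:data}
We assume the following.
\begin{enumerate}
\item The \emph{jump cost} $\tau:[0,\infty)\to[0,\infty)$ is non-decreasing, concave and positive on $(0,\infty)$, with $\tau(0)=0$. We allow $\tau(0+)>0$.
\item The \emph{surface integrand} is $h(x,s,t,\nu)=\tau(|t-s|)\varphi(x,s,t,\nu)$.
Here $\varphi$ is continuous on $\R^n\times Y\times Y\times\R^n$, convex and positively one-homogeneous in $\nu$, positive for $\nu\neq0$, and $\varphi(x,s,t,\nu)=\varphi(x,t,s,-\nu)$.
\item The \emph{bulk integrand} $g(x,s,P)$ is of one of two types:
\begin{enumerate}
\item[(a)] continuous on $\R^n\times Y\times\R^{d\times n}$, convex and positively $p$-homogeneous in $P$ for some $p\geq1$, and positive for $P\neq0$;
\item[(b)] zero for $P=0$ and infinite otherwise.
\end{enumerate}
\item The \emph{data term} $\rho:\Omega\times Y\to[0,\infty)$ is a bounded Carath\'eodory function.
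\item The boundary is either \emph{free}, or a Borel \emph{Dirichlet datum} $u_0:\partial\Omega\to Y$ is given.
If $\tau(0+)>0$, we require $u_0$ to be the trace of some $w\in\SBV(\Omega;Y)$ with finite bulk and surface cost.
\end{enumerate}
\end{definition}

By compactness and homogeneity, a small change of $(x,s,t)$ within a bounded set changes $g$ and $\varphi$ only by a factor close to $1$.
The same is true of a linear change of $P$ or $\nu$ close to the identity.
We use this repeatedly.

\begin{definition}[Branched cover]
A \emph{branched cover of degree $Q$} is a $Q$-sheeted, not necessarily connected covering map $\pi$ onto $\R^n\setminus B$, where the \emph{branch set} $B$ is compact with $\hd^{n-2}(B)<\infty$ (and empty if $n=1$).
We equip the covering space with the pulled-back Euclidean structure and set $X=\pi^{-1}(\Omega)$ and $\partial X=\pi^{-1}(\partial\Omega)$.
The class $\A_Q(\Omega)$ consists of all $u:X\to Y$, on any such cover, that are locally $\SBV$ and have finite total variation.
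\end{definition}

In the plane $B$ is a finite set, and the basic example is $z\mapsto z^Q$.

\begin{definition}[Cost per sheet]
For $u\in\A_Q(\Omega)$ and Borel $U\subset\Omega$ let
\begin{align*}
J_0(u;U)&=\frac1Q\int_{\pi^{-1}(U)}g(\pi,u,\nabla u)\,\d\leb^n+\frac1Q\int_{S_u\cap\pi^{-1}(U)}h(\pi,u^-,u^+,\nu_u)\,\d\hd^{n-1},\\
J(u)&=J_0(u;\Omega)+\frac1Q\int_X\rho(\pi,u)\,\d\leb^n+\frac1Q\int_{\partial X}h(\pi,u,u_0\circ\pi,\nu_\Omega\circ\pi)\,\d\hd^{n-1},
\end{align*}
where the last term is omitted for a free boundary.
We set $E_Q=\inf_{\A_Q(\Omega)}J$.
The \emph{sheet average} $\mu^u\in\YM(\Omega)$ is given by $\mu^u_x=\frac1Q\sum_{y\in\pi^{-1}(x)}\delta_{u(y)}$.
\end{definition}

Since $J(u\circ\pi)=J(u)$ for $u\in\SBV(\Omega;Y)$, we have $E_Q\leq E_1$.

\begin{example}[Mumford--Shah and branched transport]\label{ex:models}
Let $\varphi=|\nu|$.
The Mumford--Shah functional with bounded datum $f$ has $g=|P|^2$, $\rho=|s-f(x)|^2$ and $\tau=\beta$ on $(0,\infty)$.
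Its piecewise constant version has $g$ of type (b).

For branched transport let $\Omega\subset\R^2$ be convex, and let the source $a_+$ and the sink $a_-$ be different measures of equal finite mass on $\partial\Omega$.
Let $u_0$ be a primitive of $a_+-a_-$ along $\partial\Omega$ with infimum $0$ and supremum $M$.
Take $Y=[0,M]$, $\rho=0$ and $g=\tau'(0)|P|$, which means type (b) if $\tau'(0)=\infty$.
These data are admissible if $\tau$ is continuous or if $a_\pm$ have finite support.
By the equality of flux-based and image-based cost in \cite{DW}, $E_1$ is the minimal branched transport cost.
(That article also admits Cantor parts if $\tau'(0)<\infty$. They do not change the infimum: replace $u$ by $\frac Mk\lfloor\frac kMu+r\rfloor$, average over $r\in[0,1)$ using concavity and the coarea formula, and let $k\to\infty$.)
\end{example}

\subsection{The lifted cost}

We write the lifting in terms of potentials, a form that also covers vector-valued labels (compare \cite{Mora}).
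Let $g^*$ be the convex conjugate of $g$ in $P$, and let $\nabla_s\Phi=(\partial_{s_i}\Phi_j)_{ij}\in\R^{d\times n}$.

\begin{definition}[Lifted cost and calibrating sequences]
Let $\K$ be the set of all $\Phi\in C^\infty(\overline\Omega\times Y;\R^n)$ with
\begin{equation}\label{eqn:constraints}
(\Phi(x,t)-\Phi(x,s))\cdot\nu\leq h(x,s,t,\nu),\qquad g^*(x,s,\nabla_s\Phi(x,s))<\infty
\end{equation}
for all $x,s,t,\nu$.
For a free boundary we also require $\Phi=0$ near $\partial\Omega\times Y$ and omit the boundary integral below.
Set
\begin{gather*}
L(\mu,\Phi)=\int_{\Omega\times Y}\rho-\dive_x\Phi-g^*(x,s,\nabla_s\Phi)\,\d\mu+\int_{\partial\Omega}\Phi(x,u_0)\cdot\nu_\Omega\,\d\hd^{n-1},\\
\G(\mu)=\sup_{\Phi\in\K}L(\mu,\Phi),\qquad\D(\Phi)=\min_{\mu\in\YM(\Omega)}L(\mu,\Phi).
\end{gather*}
We write $\G_0(\mu;V)$ for the lifted cost on an open set $V$ with $\rho=0$ and free boundary.
A \emph{calibrating sequence} for $u\in\SBV(\Omega;Y)$ is a sequence $\Phi_k\in\K$ with $\D(\Phi_k)\to J(u)$.
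\end{definition}

For $\Phi\in\K$ the function $g^*(x,s,\nabla_s\Phi)$ is continuous; it vanishes if $p=1$ or if $g$ is of type (b).
Thus $L$ is affine and continuous in $\mu$, and concave and $C^1$-continuous in $\Phi$.
In particular $\G$ is convex and lower semi-continuous, and Sion's minimax theorem \cite{Sion} gives
\begin{equation}\label{eqn:duality}
\min_{\YM(\Omega)}\G=\sup_\K\D.
\end{equation}

\begin{remark}[Subgraph formulation]\label{rem:subgraph}
For $Y=[0,M]$ put $v(x,s)=\mu_x((s,M])$ and $\phi^x=\partial_s\Phi$.
The first constraint in \eqref{eqn:constraints} becomes the familiar bound on $\int_s^t\phi^x\,\d r$.
The second is the condition under which one can choose $\phi^s\geq g^*(x,s,\phi^x)-\rho$.
Since $D_sv=-\mu$, equality is the best choice, and an integration by parts turns $\int\phi\cdot\d Dv$ into $L(\mu,\Phi)$.
So $\G$ is the functional of \cite{ABD,PCBC09}.
For branched transport it is the convex cost $\tilde\G$ of \cite{DW}, which is infinite unless $v$ is non-increasing in $s$.
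Sequences are admitted as calibrations in \cite{DW} as well.
\end{remark}

\begin{lemma}[Lower bound on covers]\label{lem:lower}
For every $Q$ and $u\in\A_Q(\Omega)$ we have $\G(\mu^u)\leq J(u)$.
\end{lemma}
\begin{proof}
Let $\Phi$ be smooth and vanish near $B\times Y$.
A partition of unity, the chain rule \cite[Thm.\,3.96]{AFP} and the divergence theorem on each sheet give
\begin{multline}\label{eqn:parts}
\int_X\dive_x\Phi(\pi,u)+\nabla_s\Phi(\pi,u):\nabla u\,\d\leb^n+\int_{S_u}(\Phi(\pi,u^+)-\Phi(\pi,u^-))\cdot\nu_u\,\d\hd^{n-1}\\
=\int_{\partial X}\Phi(\pi,u)\cdot\nu_\Omega\circ\pi\,\d\hd^{n-1}.
\end{multline}
Since $B$ is compact and $\hd^{n-1}(B)=0$, there are smooth $\chi_k:\R^n\to[0,1]$ vanishing near $B$ with $\chi_k\to1$ off $B$ and $\|\nabla\chi_k\|_{L^1}\to0$.
Applying \eqref{eqn:parts} to $\chi_k\Phi$ shows that it holds for every smooth $\Phi$.
For $\Phi\in\K$ we use it to eliminate $\dive_x\Phi$ from $L(\mu^u,\Phi)$.
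Fenchel's inequality in the bulk and \eqref{eqn:constraints} on $S_u$ and $\partial X$ then yield $L(\mu^u,\Phi)\leq J(u)$.
\end{proof}

\section{Recovering the lifted cost on branched covers}\label{sec:recovery}

The opposite inequality takes three steps.
We regularize $\mu$ and split its spatial derivative optimally into a drift and jumps.
On small cubes we realize this splitting by random single-valued functions, whose samples we glue into a cover.
Finally we restore the boundary values.

\subsection{A cell problem for the lifted cost}

Fix a bounded open set $V$, some $\mu\in\YM(V)$, a compact set $W\subset V$ and $0<\delta<\min\{1,\operatorname{dist}(W,\partial V)\}$.
Let $\eta$ be a standard mollifier supported in the open ball of radius $\delta$ in $\R^n$, and let $\kappa\in C_c^\infty(\interior Y)$ be a probability density.
We smooth labels by replacing $s$ with $s'=(1-\delta)s+\delta r$, where $r$ has density $\kappa$.
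For a scalar or matrix-valued measure $\lambda$ on $Y$ and $\Psi\in L^\infty(Y;\R^n)$ this gives the mutually adjoint operators
\begin{equation*}
S\lambda(s')=\int_Y\delta^{-d}\kappa\Big(\frac{s'-(1-\delta)s}\delta\Big)\,\d\lambda(s),\qquad
S^*\Psi(s)=\int_Y\Psi((1-\delta)s+\delta r)\kappa(r)\,\d r.
\end{equation*}
Note that $S\lambda\in C_c^\infty(\interior Y)$ and $S^*\Psi\in C^\infty(Y)$.
There is $\gamma=\gamma(\delta)\geq1$, with $\gamma\to1$ as $\delta\to0$, such that
\begin{equation}\label{eqn:gamma}
g(x,s',P)\leq\gamma g(y,s,P),\qquad h(x,s',t',\nu)\leq\gamma h(y,s,t,\nu)
\end{equation}
whenever $x\in V$, $|y-x|\leq2\delta$, and $s',t'$ arise from $s,t$ with the same $r\in Y$.
For $x$ near $W$ define
\begin{equation*}
m_x=(1-\delta)\,S\Big(\int_V\eta(x-y)\mu_y\,\d y\Big)+\frac\delta{\leb^d(Y)},\qquad\xi_x=\nabla_xm_x.
\end{equation*}
Then $m_x$ is a strictly positive probability density on $Y$, smooth in $(x,s)$, and $\int_Y\xi_x\,\d s=0$.

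\begin{definition}[Cell problem]
A \emph{splitting} of $\xi:Y\to\R^n$ consists of a drift $H\in C_c^\infty(\interior Y;\R^{d\times n})$ and a Lipschitz jump rate $\Lambda:Y\times Y\to\R^n$ with
\begin{equation*}
\xi=-\dive_sH+\partial\Lambda,\qquad\text{where }\partial\Lambda(t)=\int_Y\Lambda(s,t)-\Lambda(t,s)\,\d s.
\end{equation*}
Its cost at $x\in W$ is
\begin{equation*}
I_x(H,\Lambda)=\int_Yg\Big(x,s,\frac H{m_x}\Big)m_x\,\d s+\int_{Y\times Y}h(x,s,t,\Lambda(s,t))\,\d s\,\d t.
\end{equation*}
Let $F_x(\xi)$ be the infimum of $I_x$ over all splittings of $\xi$, and let $e(x)=F_x(\xi_x)$.
\end{definition}

\begin{lemma}[Properties of the cell problem]\label{lem:cell}
On the space of Lipschitz functions with mean zero, $F_x$ is finite, convex and Lipschitz in the $L^1$-norm.
The function $e$ is continuous on $W$.
For each $\varepsilon>0$ there are splittings $(H_x,\Lambda_x)$ of $\xi_x$, $x\in W$, with $I_x(H_x,\Lambda_x)\leq e(x)+\varepsilon$, such that $H_x$ ranges over a finite set and the $\Lambda_x$ are uniformly bounded and uniformly Lipschitz.
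\end{lemma}
\begin{proof}
If $(H,\Lambda)$ splits $\xi$, then adding $(\xi'(t)-\xi(t))/\leb^d(Y)$ to $\Lambda(s,t)$ yields a splitting of $\xi'$.
Since $h$ is sublinear in its last argument, this raises the cost by at most $c\|\xi'-\xi\|_{L^1}$.
Together with $F_x(0)=0$ and the convexity of $I_x$ this proves the first claim.
Moreover, $I_{x'}\leq(1+o(1))I_x$ uniformly as $|x'-x|\to0$, so $e$ is continuous.
Finally, choose a splitting of $\xi_x$ with cost below $e(x)+\frac\varepsilon2$ and modify it as above for $x'$ near $x$.
Finitely many such neighbourhoods cover $W$.
\end{proof}

\begin{lemma}[Cell cost and lifted cost]\label{lem:cellBound}
We have $\int_We\,\d x\leq\gamma\,\G_0(\mu;V)$.
\end{lemma}
\begin{proof}
Fix $x\in W$.
By Lemma~\ref{lem:cell} and the Hahn--Banach theorem, $F_x$ has a subgradient $\Psi\in L^\infty(Y;\R^n)$ at $\xi_x$.
Thus for all $H$ and $\Lambda$,
\begin{equation}\label{eqn:subgradient}
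I_x(H,\Lambda)\geq e(x)+\int_Y\Psi\cdot(-\dive_sH+\partial\Lambda-\xi_x)\,\d s.
\end{equation}
Put $\psi=S^*\Psi/\gamma$.
For every matrix-valued measure $\lambda$ on $Y$ we have
\begin{equation}\label{eqn:adjoint}
-\int_Y\Psi\cdot\dive_s\big((1-\delta)S\lambda\big)\,\d s=\gamma\int_Y\nabla\psi:\d\lambda.
\end{equation}

We first show that $\psi$ satisfies \eqref{eqn:constraints} at every base point $y$ with $|y-x|\leq2\delta$.
In \eqref{eqn:subgradient} take $H=0$ and $\Lambda=k\zeta(s,t)\nu$ with Lipschitz $\zeta\geq0$, and let $k\to\infty$.
This gives $(\Psi(t)-\Psi(s))\cdot\nu\leq h(x,s,t,\nu)$ for almost all $(s,t)$.
By Fubini's theorem and \eqref{eqn:gamma}, $(\psi(t)-\psi(s))\cdot\nu\leq h(y,s,t,\nu)$ for almost all $(s,t)$.
By continuity this holds for all $s\neq t$, and for $s=t$ it is trivial.
The second constraint is only an issue for type (a) with $p=1$.
There we take $\Lambda=0$ and $H=k(1-\delta)S(P\delta_s)$, whose cost is at most $k\gamma g(y,s,P)$.
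Letting $k\to\infty$ and using \eqref{eqn:adjoint} gives $\nabla\psi(s):P\leq g(y,s,P)$ for all $P$, that is, $g^*(y,s,\nabla\psi(s))=0$.

Next we claim
\begin{equation}\label{eqn:pointwise}
e(x)\leq\gamma\,T(x,\psi)\quad\text{for }T(x,\psi)=\int_{V\times Y}\nabla\eta(x-y)\cdot\psi(s)-\eta(x-y)g^*(y,s,\nabla\psi(s))\,\d\mu(y,s).
\end{equation}
Consider the measure $\d\tilde\mu(y,s)=(1-\delta)\eta(x-y)\,\d\mu(y,s)$ and a bounded Borel field $P(y,s)$, with $P=0$ for type (b).
Let $\lambda_0$ and $\lambda$ be the marginals on $Y$ of $\tilde\mu$ and $P\tilde\mu$, and set $H=(1-\delta)S\lambda$.
The function $(H,m)\mapsto g(x,s',H/m)m$ is convex, one-homogeneous and non-increasing in $m$, and $m_x\geq S\lambda_0$.
Hence Jensen's inequality and \eqref{eqn:gamma} give $I_x(H,0)\leq\gamma\int g(y,s,P)\,\d\tilde\mu$.
With \eqref{eqn:subgradient} and \eqref{eqn:adjoint} we obtain
\begin{equation*}
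e(x)\leq\int_Y\Psi\cdot\xi_x\,\d s-\gamma\int_{V\times Y}\nabla\psi:P-g(y,s,P)\,\d\tilde\mu.
\end{equation*}
Optimizing over $P$ yields $e(x)\leq(1-\delta)\gamma T(x,\psi)$, and \eqref{eqn:pointwise} follows since $e\geq0$.

Now let $\varepsilon>0$.
As $e$ and $T(\cdot,\psi)$ are continuous near $x$, we can partition $W$ into finitely many Borel sets $W_i$, each within distance $\delta$ of a point $x_i$ with associated field $\psi_i$, such that $e\leq\gamma T(\cdot,\psi_i)+\varepsilon$ on $W_i$.
Set
\begin{equation*}
\omega_i(y)=\int_{W_i}\eta(x-y)\,\d x,\qquad\Phi(y,s)=\sum_i\omega_i(y)\psi_i(s).
\end{equation*}
The $\omega_i\in C_c^\infty(V)$ are nonnegative, have sum at most $1$, and vanish where $|y-x_i|>2\delta$.
Thus $\Phi$ satisfies \eqref{eqn:constraints}.
Since $g^*$ is convex and vanishes at $0$,
\begin{equation*}
\sum_i\int_{W_i}T(x,\psi_i)\,\d x\leq\int_{V\times Y}-\dive_y\Phi-g^*(y,s,\nabla_s\Phi)\,\d\mu\leq\G_0(\mu;V).
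\end{equation*}
The claim follows as $\varepsilon\to0$.
\end{proof}

\subsection{Construction of the covers}

Fix $\varepsilon>0$ and the splittings from Lemma~\ref{lem:cell}.
In the next two lemmas, $c$ may depend on all choices made so far, but not on the cube size $\ell$ or on $Q$.

\begin{lemma}[Random sheets]\label{lem:sheets}
For small $\ell$ and every cube $C\subset W$ of side length $\ell$ there is a random function $U_C$, defined on the concentric cube of side length $3\ell$ and with values in $Y$, with the following properties.
\begin{enumerate}
\item $U_C$ is either affine with $|\nabla U_C|\leq c$, or constant on both sides of a hyperplane.
\item For $x\in C$, the law of $U_C(x)$ has a density that differs from $m_x$ by at most $c\ell^2$.
\item The probability that $U_C$ has a jump hyperplane meeting a given ball of radius $\sigma$ is at most $c\sigma$. The expected jump area in $C$ is at most $c\ell^n$.
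\item The expectation of $J_0(U_C;C)$ is at most $\int_Ce+2\varepsilon\,\d x$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $x_0$ be the centre of $C$.
Write $z=x-x_0$ and $r=\sqrt n\,\ell$, and drop the index $x_0$ from $m$, $H$ and $\Lambda$.
Set
\begin{equation*}
A=\frac Hm,\qquad\nu=\frac\Lambda{|\Lambda|},\qquad b(t)=\int_Y|\Lambda(s,t)|+|\Lambda(t,s)|\,\d s.
\end{equation*}
For small $\ell$ we have $m-rb\geq0$.
We let $U_C$ be
\begin{itemize}
\item the affine function $s+A(s)z$, with probability $(m-rb)(s)\,\d s$ for $s\in Y$, or
\item the function equal to $t$ where $z\cdot\nu(s,t)>\varrho$ and to $s$ elsewhere, with probability $|\Lambda(s,t)|\,\d s\,\d t\,\d\varrho$ for $s,t\in Y$ and $|\varrho|<r$.
\end{itemize}
These probabilities sum to $1$.
The field $A$ is bounded in $C^2$ and supported in a fixed compact subset of $\interior Y$.
So for $|z|\leq2r$ and small $\ell$, the map $s\mapsto s+A(s)z$ is a diffeomorphism of $Y$.
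In particular $U_C$ has values in $Y$, and the first and third properties are clear.

This diffeomorphism pushes $m$ forward to $m-z\cdot\dive_sH+O(\ell^2)$, and the Lipschitz function $b$ to $b+O(\ell)$.
For $x\in C$ the step functions contribute to the law of $U_C(x)$ the density
\begin{equation*}
t\mapsto\int_Yr|\Lambda(s,t)|+z\cdot\Lambda(s,t)\,\d s+\int_Yr|\Lambda(t,s)|-z\cdot\Lambda(t,s)\,\d s=rb(t)+z\cdot\partial\Lambda(t).
\end{equation*}
The total density is therefore $m+z\cdot\xi_{x_0}+O(\ell^2)=m_x+O(\ell^2)$.

Finally, $\int_{-r}^r\hd^{n-1}(C\cap\{z\cdot\nu=\varrho\})\,\d\varrho=\ell^n$ for every unit vector $\nu$.
Hence the expected cost is at most $(1+o(1))\ell^nI_{x_0}(H,\Lambda)$ as $\ell\to0$, uniformly in $x_0$.
The last property follows from the continuity of $e$.
\end{proof}

On a common face of two cubes, the two random functions have nearly the same law at each single point.
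Their laws as functions on the face may be quite different, so in general no single matching of samples works on the whole face.
On a branched cover, however, the matching may vary along the face.

\begin{lemma}[Gluing]\label{lem:gluing}
Let $V'$ be a Lipschitz domain with $\overline{V'}\subset\interior W$.
There are $u_Q\in\A_Q(V')$ with $\mu^{u_Q}\weakstarto m_x(s)\,\d s\,\d x$ and $\limsup_{Q\to\infty}J_0(u_Q;V')\leq\int_We\,\d x$.
For type (b), each $u_Q$ takes finitely many values.
\end{lemma}
\begin{proof}
Consider those cubes of a grid of width $\ell$ that meet $\overline{V'}$.
For small $\ell$ they lie in $W$, and their faces have total area at most $c/\ell$.
Subdivide every face shared by two of them into $(n-1)$-dimensional cubes, called tiles, of side length $\sigma\leq\ell^{2p+2}$; for type (b) read $p=1$.
Also partition $Y$ into finitely many Borel sets, called bins, of diameter at most $\sigma$.
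For each cube $C$ draw independent samples $U_{C,1},U_{C,2},\ldots$ of $U_C$.

\emph{The cover.}
Let $F$ be a tile between $C$ and $C'$ with centre $x_F$.
Choose a permutation $\varsigma_F$ of $\{1,\ldots,Q\}$ such that $U_{C,q}(x_F)$ and $U_{C',\varsigma_F(q)}(x_F)$ lie in the same bin for as many $q$ as possible.
Take $Q$ copies of $\R^n$ and cut them along all tiles.
Along $F$, glue the $C$-side of copy $q$ to the $C'$-side of copy $\varsigma_F(q)$.
This defines a branched cover of degree $Q$ whose branch set is the union of the relative boundaries of the tiles.
On the $q$th copy of $C$ set $u=U_{C,q}$.

Call $q$ good for $F$ if the two matched values lie in the same bin and neither of the two samples has a jump hyperplane meeting the ball of radius $\sqrt n\,\sigma$ around $x_F$.
The fraction of indices whose values lie in different bins is half the $\ell^1$-distance of the two empirical distributions of bins.
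By Lemma~\ref{lem:sheets} and the strong law of large numbers, almost surely the following holds for all large $Q$.
For each tile the fraction of indices that are not good is at most $c(\ell^2+\sigma)\leq c\ell^2$.
Inside the cubes, the jump area per sheet is at most $c$ and the cost per sheet is at most $\int_We+3\varepsilon\,\d x$.

\emph{Closing the seams.}
For type (b), replace every value of $u$ by a fixed point of its bin.
Then $u$ does not jump across $F$ for good indices.
By concavity, $\tau(a+2\sigma)-\tau(a)\leq\tau(2\sigma)-\tau(0+)$ for $a>0$.
So the cost inside the cubes increases by an amount that vanishes as $\ell\to0$.

For type (a), consider the right pyramid in $C$ with base $F$ and height $\sigma/2$.
These pyramids have disjoint interiors.
Choose $\chi_F:C\to[0,1]$ that vanishes outside the pyramid, equals $1$ on all but a fraction $\ell^2$ of $F$, and has Lipschitz constant at most $c/(\ell^2\sigma)$.
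For every good $q$, replace $u$ on the $q$th copy of the pyramid by
\begin{equation*}
(1-\chi_F)U_{C,q}+\chi_FU_{C',\varsigma_F(q)}\in Y.
\end{equation*}
There the two samples are affine and differ by at most $c\sigma$, so the new gradient is at most $c\ell^{-2}$.
The additional bulk cost is at most $c\sigma\ell^{-2p}\hd^{n-1}(F)\leq c\ell^2\hd^{n-1}(F)$, and a jump remains only on a fraction $\ell^2$ of $F$.

\emph{Conclusion.}
Since $h$ is bounded for unit normals, in both cases each tile contributes at most $c\ell^2\hd^{n-1}(F)$ per sheet.
All tiles together contribute at most $c\ell$.
Hence
\begin{equation*}
\limsup_{\ell\to0}\limsup_{Q\to\infty}J_0(u;V')\leq\int_We+3\varepsilon\,\d x.
\end{equation*}
The modifications move the values of $u$ by at most $c\sigma$.
So the law of large numbers, applied to a countable dense set of test functions, and the second property in Lemma~\ref{lem:sheets} show that $\mu^u$ approaches $m_x(s)\,\d s\,\d x$ in the same iterated limit.
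A diagonal argument in $\ell$ and $\varepsilon$ finishes the proof.
\end{proof}

\begin{proposition}[Recovery with free boundary]\label{prop:free}
Let $V$ be a bounded Lipschitz domain and $\mu\in\YM(V)$.
There are $u_Q\in\A_Q(V)$ with $\mu^{u_Q}\weakstarto\mu$ and $\limsup_{Q\to\infty}J_0(u_Q;V)\leq\G_0(\mu;V)$.
For type (b), each $u_Q$ takes finitely many values.
\end{proposition}
\begin{proof}
Let $\Theta_t$ be the collar flow of $V$ and $V'=\Theta_{-t}(V)$ for small $t>0$.
Choose a compact neighbourhood $W\subset V$ of $\overline{V'}$.
As $\delta\to0$ we have $\gamma\to1$ and $m_x(s)\,\d s\,\d x\weakstarto\mu$ on $V'\times Y$.
Thus Lemmas~\ref{lem:cellBound} and~\ref{lem:gluing} and a diagonal argument give a sequence on $V'$ with limit $\mu$ and asymptotic cost at most $\G_0(\mu;V)$.
Pull the covers and the functions back by the diffeomorphism $\Theta_{-t}$ of $\R^n$.
This changes the cost by a factor that tends to $1$ as $t\to0$.
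The new limit is $x\mapsto\mu_{\Theta_{-t}(x)}$, which converges to $\mu$ as $t\to0$.
Another diagonal argument concludes.
\end{proof}

\subsection{Boundary values and the limit}

\begin{theorem}[The lifted cost is the limit of the cost per sheet]\label{thm:gamma}
Let the data be admissible and $\mu\in\YM(\Omega)$.
\begin{enumerate}
\item If $u_Q\in\A_Q(\Omega)$ and $\mu^{u_Q}\weakstarto\mu$, then $\G(\mu)\leq\liminf_{Q\to\infty}J(u_Q)$.
\item There are $u_Q\in\A_Q(\Omega)$ with $\mu^{u_Q}\weakstarto\mu$ and $J(u_Q)\to\G(\mu)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The first statement follows from Lemma~\ref{lem:lower} and the lower semi-continuity of $\G$.
For the second we may assume $\G(\mu)<\infty$, and also $\rho=0$ because the data term is continuous on $\YM(\Omega)$.
For a free boundary we are then done by Proposition~\ref{prop:free}.
In the Dirichlet case, suppose first that $u_0$ is the trace of some $w\in\SBV(\Omega;Y)$ with $J_0(w;\Omega)<\infty$.
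We construct a sequence whose trace is $u_0$ on every sheet.

\emph{Extension.}
For small $t>0$ let $V=\Theta_{2t}(\Omega)$ and $N=V\setminus\overline\Omega$.
Define $w_t$ on $N$ by two reflections,
\begin{equation*}
w_t(\Theta_r(y))=w\big(\Theta_{-\min\{r,2t-r\}}(y)\big),\qquad y\in\partial\Omega,\ 0<r<2t.
\end{equation*}
Its traces are $u_0$ on $\partial\Omega$ and $u_0\circ\Theta_{-2t}$ on $\partial V$.
The reflections are uniformly bi-Lipschitz, so
\begin{equation*}
\theta_t:=J_0(w_t;N)\leq cJ_0(w;\Omega\setminus\Theta_{-t}(\Omega))\to0\qquad\text{as }t\to0.
\end{equation*}
Extend $\mu$ by $\delta_{w_t}$ to $\bar\mu\in\YM(V)$.
A test field for $\G_0(\cdot;V)$ restricts to an element of $\K$.
Applying \eqref{eqn:parts} to $w_t$ on $N$ and estimating as in Lemma~\ref{lem:lower}, we find $\G_0(\bar\mu;V)\leq\G(\mu)+\theta_t$.
Let $u_Q\in\A_Q(V)$ be the sequence for $\bar\mu$ from Proposition~\ref{prop:free}.
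Testing with the Carath\'eodory function $|s-w_t(x)|$ gives
\begin{equation}\label{eqn:collar}
\frac1Q\int_{\pi^{-1}(N)}|u_Q-w_t\circ\pi|\,\d\leb^n\to0.
\end{equation}
We now change $u_Q$ over $N$ so that it equals $w_t\circ\pi$ near $\partial V$.

\emph{Type (a).}
Take cutoff functions $\chi_1,\ldots,\chi_k\in C_c^\infty(V;[0,1])$, equal to $1$ near $\overline\Omega$, with disjoint transition regions $N_i=\{0<\chi_i<1\}$.
Pick $i$ with $J_0(u_Q;N_i)\leq J_0(u_Q;V)/k$ and set $\tilde u_Q=\chi_iu_Q+(1-\chi_i)w_t$, suppressing compositions with $\pi$.
Since $\tau$ is monotone and subadditive and $g$ is comparable to $|P|^p$,
\begin{equation*}
J_0(\tilde u_Q;V)\leq\Big(1+\frac ck\Big)J_0(u_Q;V)+c\theta_t+\frac{c\|\nabla\chi_i\|_\infty^p}Q\int_{\pi^{-1}(N)}|u_Q-w_t|^p\,\d\leb^n,
\end{equation*}
with $c$ independent of $k$, $t$ and $Q$.
By \eqref{eqn:collar} the last term vanishes as $Q\to\infty$.

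\emph{Type (b).}
Take one such cutoff function $\chi$, and let $\tilde u_Q$ be $u_Q$ over $\{\chi>r\}$ and $w_t$ elsewhere.
By the coarea formula there is $r\in(0,1)$ with
\begin{equation*}
J_0(\tilde u_Q;V)\leq J_0(u_Q;V)+\theta_t+\frac{c\|\nabla\chi\|_\infty}Q\int_{\pi^{-1}(N)}\tau(|u_Q-w_t|)\,\d\leb^n.
\end{equation*}
If $\tau$ is continuous, the last term vanishes as $Q\to\infty$.
If $\tau(0+)>0$, we first adjust $u_Q$.
In this case $w_t$ has zero gradient and a jump set of finite measure, so it takes countably many values \cite[Thm.\,4.23]{AFP}.
Choose a finite set $Y_0$ with $\leb^n(\{w_t\notin Y_0\})<\varepsilon$.
For small $\sigma$, replace each of the finitely many values of $u_Q$ that lies within distance $\sigma$ of a point of $Y_0$ by that point.
This creates no new jumps.
As $\tau(0+)>0$, it multiplies the cost by at most $1+o(1)$ as $\sigma\to0$, uniformly in $Q$.
By \eqref{eqn:collar}, the last term above then has upper limit at most $c\|\nabla\chi\|_\infty\varepsilon$.

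\emph{Conclusion.}
Letting $k\to\infty$, or $\sigma\to0$ and $\varepsilon\to0$, we obtain a diagonal sequence $\tilde u_Q\in\A_Q(V)$ that equals $w_t$ near $\partial V$, has limit $\bar\mu$, and has asymptotic cost at most $\G(\mu)+c\theta_t$.
Its pullback by $\Theta_{2t}$ lies in $\A_Q(\Omega)$ and has trace $u_0$ on every sheet.
We let $t\to0$ as in Proposition~\ref{prop:free}.

It remains to treat arbitrary Borel $u_0$ for continuous $\tau$.
Approximate $u_0$ in $L^1(\partial\Omega)$ by traces $u_0'$ of functions that are constant on the cubes of a grid.
By \eqref{eqn:constraints}, replacing $u_0$ with $u_0'$ changes $\G$ by at most $c\int_{\partial\Omega}\tau(|u_0-u_0'|)\,\d\hd^{n-1}$.
The same quantity bounds the boundary term of $J$ for functions with trace $u_0'$.
It tends to zero, and a last diagonal argument concludes.
\end{proof}

\section{Consequences for calibrations}\label{sec:consequences}

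\subsection{A criterion for tightness}

\begin{theorem}[Minima and calibrations]\label{thm:criterion}
For admissible data, \eqref{eqn:main} holds.
For $u\in\SBV(\Omega;Y)$ the following are equivalent.
\begin{enumerate}
\item $u$ has a calibrating sequence.
\item $J(u)=\min\G$.
\item For every branched cover $\pi$ of finite degree, $u\circ\pi$ minimizes $J$ on that cover.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:lower} gives $E_Q\geq\min\G$ for all $Q$.
Theorem~\ref{thm:gamma}, applied to a minimizer of $\G$, gives $\limsup E_Q\leq\min\G$.
With \eqref{eqn:duality} this proves \eqref{eqn:main}.
The three statements say that $J(u)$ equals $\sup\D$, $\min\G$ and $\inf_QE_Q$, respectively.
\end{proof}

\begin{corollary}[Lifted branched transport]\label{cor:bt}
Consider branched transport on a bounded convex planar domain with source and sink on the boundary, as in Example~\ref{ex:models}.
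Assume that $\tau$ is continuous or that source and sink have finite support.
Then the minimum of the convex problem of \cite{DW} is $\lim_{Q\to\infty}E_Q$.
It equals the optimal transportation cost if and only if no image on a finite branched cover has smaller cost per sheet than the optimal mass flux.
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:criterion} with Example~\ref{ex:models} and Remark~\ref{rem:subgraph}.
\end{proof}

\begin{example}[Regular pentagon]\label{ex:pentagon}
The network of Bonafini \cite{Bon} has a simple description in these terms.
Let $\Omega$ be the unit disc and $\tau=1$ on $(0,\infty)$.
Place a source of mass $4$ and four unit sinks at the vertices of an inscribed regular pentagon.
Then $E_1$ is the length of the Steiner tree, $2\sin54^\circ\,(1+2\cos24^\circ)>4.574$.
On the cover $z\mapsto z^2$ there are ten terminals.
Group them into five consecutive pairs, and join each pair to the branch point by a Steiner tree with three terminals, of length $2\cos24^\circ$.
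Each of the ten complementary regions meets exactly one boundary arc; give it the value of $u_0$ on that arc.
This shows $E_2\leq5\cos24^\circ<4.568$.
\end{example}

On an interval there are no nontrivial covers, which extends the tightness result of \cite{Car} to all admissible data.

\begin{corollary}[One space dimension]
For $n=1$ and admissible data with any label dimension $d$, we have $\min\G=E_1$.
\end{corollary}
\begin{proof}
Every cover of $\R$ consists of disjoint copies of $\R$, so $E_Q=E_1$.
\end{proof}

The next statement concerns the question, recalled in \cite{DW}, of whether the lifting at least reproduces the cost of a given function.
For a single flat jump this asks whether $h$ is jointly convex, while minimality of flat jumps is $\mathrm{BV}$-ellipticity (see \cite{AB} and \cite[Ch.\,5]{AFP}).

\begin{corollary}[Cell formula for the jointly convex envelope]
Let $h$ be admissible and independent of $x$, let $g$ be of type (b), and let $\rho=0$.
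Let $h^{\mathrm{jc}}(s,t,\nu)$ be the supremum of $(\psi(t)-\psi(s))\cdot\nu$ over all smooth $\psi:Y\to\R^n$ satisfying \eqref{eqn:constraints}.
For a unit vector $\nu$ let $\Omega$ be a unit cube centred at $0$ with a face orthogonal to $\nu$.
Let $u$ equal $t$ on $\{x\cdot\nu>0\}$ and $s$ elsewhere, and let $u_0$ be its trace.
Then
\begin{equation*}
h^{\mathrm{jc}}(s,t,\nu)=\G(\delta_u)=\lim_{Q\to\infty}E_Q.
\end{equation*}
Hence $h=h^{\mathrm{jc}}$ if and only if all flat interfaces are minimizing on all finite branched covers.
\end{corollary}
\begin{proof}
For $\psi$ as above, $\D(\psi)=(\psi(t)-\psi(s))\cdot\nu$, so $h^{\mathrm{jc}}(s,t,\nu)\leq\min\G$.
By \eqref{eqn:parts}, every $\Phi\in\K$ has $L(\delta_u,\Phi)=\int_{S_u}(\Phi(x,t)-\Phi(x,s))\cdot\nu\,\d\hd^{n-1}\leq h^{\mathrm{jc}}(s,t,\nu)$.
Now apply Theorem~\ref{thm:criterion}.
\end{proof}

\subsection{Optimality among local relaxations}

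One might hope to close the gap with a different convex integrand.
This is impossible as long as the functional stays local.
We take a free boundary and write $J(u;U)=J_0(u;U)+\int_{U\times Y}\rho\,\d\mu^u$.

\begin{definition}[Local convex relaxation]
A \emph{local convex relaxation} of $J$ assigns a value $\F(\mu;U)\in[0,\infty]$ to each $\mu\in\YM(\Omega)$ and each open $U\subset\Omega$ such that
\begin{enumerate}
\item $\F(\mu;\cdot)$ extends to a Borel measure, and $\F(\mu;U)$ depends only on $\mu$ over $U$;
\item $\F(\cdot;U)$ is convex and weakly-* lower semi-continuous;
\item $\F(\delta_u;U)\leq J(u;U)$ for all $u\in\SBV(\Omega;Y)$.
\end{enumerate}
\end{definition}

\begin{theorem}[The lifting is the largest local convex relaxation]\label{thm:maximal}
For admissible data with free boundary, $\G_0(\mu;U)+\int_{U\times Y}\rho\,\d\mu$ is a local convex relaxation of $J$.
Every other one satisfies $\F(\mu;\Omega)\leq\G(\mu)$ for all $\mu\in\YM(\Omega)$.
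\end{theorem}
\begin{proof}
The set function $\G_0(\mu;\cdot)$ is increasing, inner regular, and superadditive on disjoint open sets.
It is also subadditive: split a test field by a partition of unity and use $g^*(\chi\,\cdot)+g^*((1-\chi)\,\cdot)\leq g^*$ for $\chi\in[0,1]$.
By the De Giorgi--Letta theorem \cite[Thm.\,1.53]{AFP} it extends to a measure.
The remaining properties follow from the definition and the proof of Lemma~\ref{lem:lower}.

Now let $\F$ be any local convex relaxation and $u\in\A_Q(\Omega)$.
Cover the branch set by finitely many open balls of arbitrarily small total perimeter and volume, and replace $u$ by one constant over their union.
This changes $\mu^u$ and increases $J(u)$ arbitrarily little.
So by Theorem~\ref{thm:gamma} and lower semi-continuity it suffices to prove $\F(\mu^u;\Omega)\leq J(u)$ for functions modified in this way.

For these, every point of $\Omega$, including every branch point, has a ball around it over which $\mu^u=\frac1Q\sum_q\delta_{u_q}$ and $J(u;\cdot)=\frac1Q\sum_qJ(u_q;\cdot)$ for some $u_q\in\SBV(\Omega;Y)$.
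By locality and convexity, $\F(\mu^u;U)\leq J(u;U)$ for all open subsets $U$ of that ball.
Both sides are measures and the right one is finite, so the inequality extends to all Borel subsets of the ball and then to $\Omega$.
\end{proof}

\subsection{Covers of arbitrarily high degree are needed}

Example~\ref{ex:pentagon} might suggest that it is enough to test double covers.
For the classical Mumford--Shah functional this is not so.

\begin{theorem}[No finite degree suffices]\label{thm:degree}
Let $Q\geq2$, and consider the scalar planar Mumford--Shah functional of Example~\ref{ex:models} with free boundary and a sufficiently large interval $Y$.
\begin{enumerate}
\item There are an annulus, $\beta>0$, a smooth datum $f$ and a smooth function $u_*$ such that $J(u_*)=E_1=\ldots=E_{Q-1}>E_Q$.
\item There are a disc, $\beta>0$ and a bounded datum $f$ such that $E_Q<\min\{E_1,\ldots,E_{Q-1}\}$.
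\end{enumerate}
\end{theorem}
\begin{proof}
\emph{The annulus.}
In polar coordinates let $A=\{4<r<4+\sigma\}$ with $\sigma\in(0,1)$ to be chosen, and set
\begin{equation*}
u_*=\tfrac83\sin\vartheta+\tfrac23\sin2\vartheta,\qquad f=u_*-\Delta u_*,\qquad\beta=2T,\qquad T=\tanh\big(\pi(4+\sigma)(Q-1)\big).
\end{equation*}
Let a prime denote the derivative by arclength along the circle of radius $r$.
The function $F=u_*'=\frac4r(\frac23\cos\vartheta+\frac13\cos2\vartheta)$ satisfies
\begin{equation*}
-\tfrac12\leq F\leq1,\qquad|F'|\leq\tfrac13,\qquad u_*-f=F'.
\end{equation*}
Let $u$ have finite cost on a cover of degree less than $Q$, and write $u=u_*+w$.
For almost every $r$, the circle of radius $r$ lifts to closed curves of length at most $2\pi r(Q-1)$, on which $w$ is piecewise $H^1$ with finitely many jumps \cite[\S\,3.11]{AFP}.
On such a curve, the one-dimensional cost of $u$ exceeds that of $u_*$ by
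\begin{equation}\label{eqn:excess}
\int(w')^2+w^2+2(Fw)'\,\d\hd^1+\beta\,\#\{\text{jumps}\},
\end{equation}
where derivatives are taken piecewise.
We claim that this is nonnegative.
That is clear if there are no jumps.
Otherwise consider an arc $(a,b)$ of length $l$ between consecutive jumps, and put $\bar F=\frac12(F(a)+F(b))$ and $D=\frac12|F(b)-F(a)|$.
Minimizing separately over the odd and the even part of $w$ about the midpoint gives
\begin{equation}\label{eqn:arc}
\min_w\int_a^b(w')^2+w^2+2(Fw)'=-2\bar F^2\tanh\tfrac l2-2D^2\coth\tfrac l2.
\end{equation}
Here $|\bar F|\leq1-D$, $D\leq\min\{\frac34,\frac l6\}$, $\tanh\frac l2\leq T$ and $T>\frac9{10}$.
With $\coth y\leq1+\frac1y$ we get
\begin{equation*}
D\coth\tfrac l2\leq\tfrac34+\tfrac13\leq\tfrac54T\leq(2-D)T.
\end{equation*}
Thus \eqref{eqn:arc} is at least $-2T\big((1-D)^2+D(2-D)\big)=-\beta$.
There are as many arcs as jumps, which proves the claim.

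The cost of $u$ is at least the integral over $r$ of its one-dimensional costs.
For $u_*$ there is equality, since $u_*$ does not depend on $r$.
Hence $J(u)\geq J(u_*)$, and $E_1=\ldots=E_{Q-1}=J(u_*)$.
The same argument applies on every concentric subannulus of $A$.

On the cover $z\mapsto z^Q$, with angle $\vartheta\in(0,2\pi Q)$, take
\begin{equation*}
w=-\frac{\sinh(4(\vartheta-\pi Q))}{\cosh(4\pi Q)}.
\end{equation*}
This function does not depend on $r$ and jumps along a single radial segment.
For $r=4$ it is the minimizer in \eqref{eqn:arc} with $\bar F=1$, $D=0$ and $l=8\pi Q$.
As $\sigma\to0$, the excess \eqref{eqn:excess} therefore converges, uniformly in $r\in(4,4+\sigma)$, to
\begin{equation*}
2\tanh(4\pi(Q-1))-2\tanh(4\pi Q)<0.
\end{equation*}
So we can fix $\sigma$ such that $\theta:=J(u_*)-J(u_*+w)>0$.

\emph{The disc.}
Let $J_*$ be the cost of $u_*$ on $A$.
Let $\Omega$ be the disc of radius $6$, and extend $f$ by a large constant $K$ outside $A$.
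Extending $u_*+w$ by $K$ shows
\begin{equation*}
E_Q\leq J_*-\theta+\beta\hd^1(\partial A).
\end{equation*}
Fix a small $\varepsilon>0$, and consider a radial segment of length $2\varepsilon$ centred on $\partial A$.
A function without jumps and with one-dimensional cost below $\beta$ on this segment oscillates by at most $\sqrt{2\varepsilon\beta}$.
It also comes within $\sqrt{\beta/\varepsilon}$ of $f$ in each half of the segment.
For large $K$ this is impossible, so every function costs at least $\beta$ on the segment.

Now take any function on a cover of degree less than $Q$.
Slicing radially shows that its cost per sheet over the $\varepsilon$-neighbourhood of $\partial A$ is at least $\beta\hd^1(\partial A)-4\pi\beta\varepsilon$.
By the first part, its cost over the rest of $A$ is at least $J_*-c\varepsilon$, with $c$ independent of $K$.
Choosing $\varepsilon$ with $(c+4\pi\beta)\varepsilon<\theta$, and then $K$, completes the proof.
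\end{proof}

\section{Discussion}

For admissible data, the gap of the lifting is exactly the saving available on branched covers.
A non-binary numerical solution may thus be a mixture of several true minimizers, as observed in \cite{DW}, which corresponds to a disconnected trivial cover.
It may also approximate the sheet average of a cheaper configuration on a nontrivial cover, and then no thresholding can preserve its cost.
By Theorem~\ref{thm:maximal}, a tighter convex functional of the same variable has to be nonlocal in the domain.

Our result has some limits.
It provides calibrating sequences, and we do not address the existence or regularity of a single optimal field.
It gives no rate for the convergence of $E_Q$.
The gluing leaves small cracks near the branch set, so vector-valued problems that forbid jumps altogether are not covered.
Finally, we proved the need for unbounded degree only for the Mumford--Shah functional.
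We do not know whether a bounded degree suffices for branched transport on convex domains.

\end{document}
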